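# Convergence uniform in large step sizes for strongly monotone general quasi variational inequalities with bounded constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial projection method of Noor, Noor and Mohsen for general quasi variational inequalities with two strongly monotone Lipschitz operators $T$ and $g$. The projection onto the constraint set $K(u)$ is assumed to be $\upsilon$-Lipschitz in $u$. Their contraction condition confines the step size $\rho$ to a bounded interval. We replace it by a bound on $\upsilon$ that does not involve $\rho$ and cannot be relaxed without losing uniqueness. For bounded constraint sets and small relaxation parameters, we prove an error estimate whose constants are independent of the dimension and of $\rho\in[\rho_0,\infty]$, for any fixed $\rho_0>0$. The value $\rho=\infty$ gives a projection-free method. Suitable relaxation parameters yield the error $O(n^{-\kappa/2}e^{-cn/\rho})$, where $\kappa=\frac2\pi\arcsin(m_1/\eta_1)$ involves only the monotonicity and Lipschitz constants of $T$. For large $\rho$, one projection per iteration and prescribed nonincreasing relaxation parameters, this rate is optimal apart from the constants. For finite $\rho$ and relaxation parameters that are small in terms of $\rho$, convergence also holds for unbounded sets. No summability of the inertial terms is required.

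**Keywords:** quasi variational inequality; inertial methods; Frank–Wolfe method; D-gap function; rate of convergence

**Mathematics Subject Classification:** 49J40, 65K15, 90C33

## 1. Introduction

Variational inequalities go back to Stampacchia [2]. Bensoussan and Lions [3] allowed the constraint set to depend on the solution, and Noor [4] added a second operator $g$ through which the constraint is imposed. Most algorithms for these problems are built from the equation $g(u)=\Pi_{K(u)}[g(u)-\rho Tu]$. Their analysis usually requires a step size $\rho$ for which an associated map is a contraction.

Noor, Noor and Mohsen [1] proposed a four-step inertial method of this kind. Let $m_1,m_2$ be the strong monotonicity constants of $T,g$, let $\eta_1,\eta_2$ be their Lipschitz constants, and let $\upsilon$ be the Lipschitz constant of $u\mapsto\Pi_{K(u)}w$. Theorem 4.1 of [1] gives strong convergence when the relaxation parameters $\alpha_n$ are not summable, the inertial terms are summable, and

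$$\vartheta:=2\sqrt{1-2m_2+\eta_2^2}+\upsilon+\sqrt{1-2\rho m_1+\rho^2\eta_1^2}<1. \tag{1.1}$$

For $g=I$, this is the condition of Noor and Oettli [5]. It also underlies the relaxed and inertial methods in [6, 7] and the linear rate of Yao, Jolaoso and Shehu [8]. Nesterov and Scrimali [9] reached the larger range $\upsilon<m_1/\eta_1$ for $g=I$ by solving a sequence of inner variational inequalities. Wachsmuth [10] studied such smallness conditions for moving sets. For general $g$, Smith and Jalilzadeh [11] obtained rates under monotonicity assumptions on the projection residual itself.

As $\rho\to\infty$, the projection becomes a linear minimization and the iteration map need no longer be continuous. For $g=I$ and a fixed set, the limit is the Frank–Wolfe method considered by Hammond [12]. Hough [13] proved its convergence for monotone $C^1$ operators on compact convex sets, and Harks [14] obtained rates on polytopes. The preprint [15] announces, from a companion paper, the dimension-free worst-case order of this method for strongly monotone Lipschitz operators: a power of $n$ whose exponent depends on the condition number. We know that result only from the announcement and do not use it. We claim no novelty for the Frank–Wolfe method with $g=I$ and a fixed set.

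We treat a nonlinear $g$, a set depending on the solution, and all $\rho\in[\rho_0,\infty]$ together. Put $\theta_i=\arccos(m_i/\eta_i)$. Our only coupling condition is $\upsilon<\eta_2\cos(\theta_1+\theta_2)$. Under it we prove the following.

- For bounded sets and small relaxation parameters, the method of [1] satisfies an error estimate that is uniform in $\rho$. Vanishing, nonsummable relaxation therefore gives strong convergence for every step size, including $\rho=\infty$. For unbounded sets, every finite $\rho$ is admissible with sufficiently small relaxation (Theorem 4.1).
- For bounded sets, a suitable choice of parameters gives the error $O(n^{-\kappa/2}e^{-cn/\rho})$. Neither $g$ nor the motion of the set lowers the exponent $\kappa/2$ (Theorem 4.2).
- The condition on $\upsilon$ is sharp. For large $\rho$, the joint dependence on $n$ and $\rho$ is optimal for the one-projection method with prescribed nonincreasing relaxation (Theorem 4.4).

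To our knowledge, convergence at $\rho=\infty$ is new for quasi variational inequalities, and the joint rate is new even for variational inequalities. Theorem 4.3 recovers the theorem of [1] without its summability hypothesis.

Several tools are borrowed. Our Lyapunov function is a difference of regularized gap functions [16], that is, a D-gap function [17, 18]; see [19] for quasi variational inequalities. Lemma 2.1 reflects the description of the Demyanov metric by support functions [20]. The ball argument in Lemma 3.1 appears for affine operators and a fixed set in [11]. Averaging a convexity inequality over time lags against a positive kernel is the multiplier idea of Zames and Falb [21]. The lower bound uses the familiar device of revealing one vertex per iteration, as in [22].

## 2. Basic definitions and results

Let $H$ be a real Hilbert space and $T,g:H\to H$. For each $u\in H$, let $K(u)\subset H$ be nonempty, closed and convex, with metric projection $\Pi_{K(u)}$. The general quasi variational inequality asks for $\mu\in H$ such that

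$$g(\mu)\in K(\mu),\qquad\langle T\mu,y-g(\mu)\rangle\ge0\quad\forall y\in K(\mu). \tag{2.1}$$

Our $g$ will be bijective, so one may equally write $y=g(\nu)$, as in [1].

**Special cases**

1. For $g=I$, (2.1) is the quasi variational inequality.
2. For constant $K$, it is the general variational inequality.
3. When both hold, it is the classical variational inequality.

**Definition 2.1.** A map $A:H\to H$ is *$m$-strongly monotone* if $\langle Au-Av,u-v\rangle\ge m\|u-v\|^2$, and *$\eta$-Lipschitz* if $\|Au-Av\|\le\eta\|u-v\|$, for all $u,v$.

A map with both properties and $m>0$ is bijective, by the contraction principle. The relaxed $(\xi_i,r_i)$-cocoercive, $\eta_i$-Lipschitz operators of [1] are strongly monotone with $m_i=r_i-\xi_i\eta_i^2$, and (1.1) forces $m_i>0$.

We assume that $T$ has constants $m_1,\eta_1$ and $g$ has constants $m_2,\eta_2$, where

$$0<m_1<\eta_1,\quad 0<m_2\le\eta_2,\quad\theta_i=\arccos\frac{m_i}{\eta_i},\quad\kappa=1-\frac{2\theta_1}{\pi}\in(0,1). \tag{2.2}$$

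If $m_1=\eta_1$, one first decreases $m_1$ slightly.

**Assumption 2.1.** There is $\upsilon\ge0$ such that

$$\|\Pi_{K(u)}w-\Pi_{K(v)}w\|\le\upsilon\|u-v\|\qquad\forall u,v,w\in H. \tag{2.3}$$

In place of (1.1) we require

$$\upsilon<\upsilon^*:=\eta_2\cos(\theta_1+\theta_2). \tag{2.4}$$

This implies $\theta_1+\theta_2<\pi/2$ and $\upsilon<m_2$. For $g=I$ it is the condition of [9]. For $m_1=m_2=0.8$ and $\eta_1=\eta_2=1$ it reads $\upsilon<0.28$, whereas (1.1) fails for every $\rho$ even if $\upsilon=0$.

Conditions (2.2)–(2.4) remain in force through Theorem 4.2. We fix $\rho_0>0$. The letters $c,C$ denote positive constants, possibly different at each occurrence, that **depend only on $m_1,\eta_1,m_2,\eta_2,\upsilon$ and $\rho_0$**.

**Lemma 2.1.** *The support functions $S_u(q)=\sup_{y\in K(u)}\langle q,y\rangle$ have a common effective domain. For $p,q$ in this domain,*

$$|(S_u-S_v)(p)-(S_u-S_v)(q)|\le\upsilon\|u-v\|\,\|p-q\|.$$

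*Proof.* The function
$$\phi_u(w)=\max_{y\in K(u)}\{\langle w,y\rangle-\tfrac12\|y\|^2\}=\tfrac12\|w\|^2-\tfrac12\operatorname{dist}(w,K(u))^2$$
has gradient $\Pi_{K(u)}w$. By (2.3), the function $p\mapsto t^{-1}(\phi_u-\phi_v)(tp)$ is $\upsilon\|u-v\|$-Lipschitz for every $t>0$. As $t\to\infty$, its value at $0$ tends to $0$, while $t^{-1}\phi_u(tp)$ increases to $S_u(p)$. Both assertions follow. □

Call a triple $(x,a,b)$ in a real Hilbert space *admissible* if
$$\langle a,x\rangle\ge m_1\|x\|^2,\quad\|a\|\le\eta_1\|x\|,\quad\langle b,x\rangle\ge m_2\|x\|^2,\quad\|b\|\le\eta_2\|x\|.$$

**Lemma 2.2.** *There are $0<\sigma_1<\sigma_2$, depending only on $m_i,\eta_i,\upsilon$, with the following property. For $\sigma\in\{\sigma_1,\sigma_2\}$, every admissible triple, every $e$ with $\|e\|\le\upsilon\|x\|$ and every vector $Y$,*

$$\langle\sigma a+b+e,x\rangle-\|\sigma a-b-e\|\,\|x\|\ge c\|x\|^2, \tag{2.5}$$

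$$-\langle x+\sigma Y,a\rangle+\langle Y,b\rangle+\upsilon\|Y\|\|x\|\le-c\|x\|^2+C\big(\sigma\|Y\|^2+\langle x,Y\rangle\big)_+. \tag{2.6}$$

*Proof.* For (2.5), we may take $\|x\|=1$. Let $e_1,e_2$ be the lengths of the components of $e$ parallel and orthogonal to $x$. The components of $a,b$ orthogonal to $x$ have lengths at most $\eta_1\sin\theta_1$ and $\eta_2\sin\theta_2$. Hence
$$\langle\sigma a+b+e,x\rangle^2-\|\sigma a-b-e\|^2\ge Q_\sigma:=4\sigma m_1(m_2-e_1)-(\sigma\eta_1\sin\theta_1+\eta_2\sin\theta_2+e_2)^2.$$

Put $s=\eta_2\sin(\theta_1+\theta_2)\cot\theta_1$ and $\sigma_1=s/\eta_1$. Then $s\ge\eta_2\cos\theta_1\ge\upsilon^*$, and
$$m_2=\upsilon^*\cos\theta_1+s\sin\theta_1\tan\theta_1,\qquad\eta_2\sin\theta_2=(s-\upsilon^*)\sin\theta_1.$$
Let $\mathbf n=(\cos\theta_1,\sin\theta_1)$ and $d=(d_1,d_2)=\upsilon^*\mathbf n-(e_1,e_2)$. Substitution gives $Q_{\sigma_1}=4s\,d\cdot\mathbf n-d_2^2$. Since $|\upsilon^*\mathbf n-d|\le\upsilon<\upsilon^*$, we have $d\cdot\mathbf n\ge\upsilon^*-\upsilon$ and $|d|^2\le2\upsilon^*d\cdot\mathbf n$. Therefore $Q_{\sigma_1}\ge2s(\upsilon^*-\upsilon)$.

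By continuity, some $\sigma_2>\sigma_1$ satisfies $Q_{\sigma_2}\ge s(\upsilon^*-\upsilon)$ for all these $e_1,e_2$. As $\langle\sigma a+b+e,x\rangle$ is positive and all the vectors have norm at most $C$, (2.5) follows.

For (2.6), choose $e$ with $\|e\|\le\upsilon\|x\|$ and $\langle Y,e\rangle=\upsilon\|Y\|\|x\|$, and put $Z=\sigma Y+x/2$. The left side of (2.6), multiplied by $\sigma$, equals
$$-\tfrac12\langle\sigma a+b+e,x\rangle+\langle Z,b+e-\sigma a\rangle.$$
By (2.5), this is at most $-c\|x\|^2+C\|x\|(\|Z\|-\|x\|/2)_+$. Finally,
$$\|x\|\big(\|Z\|-\|x\|/2\big)\le\|Z\|^2-\|x\|^2/4=\sigma\big(\sigma\|Y\|^2+\langle x,Y\rangle\big).\qquad\square$$

The next two lemmas will control the oscillation of the iterates. By a *curve* we mean a Lipschitz map $u:\mathbb R\to H$ whose derivative $\dot u$ has compact support. Set
$$\iota=\tfrac12\min\{\kappa,1-\kappa\},\qquad\kappa'=\kappa+\iota<\min\{1,2\kappa\},$$
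$$\partial_\tau u(t)=\frac{u(t)-u(t-\tau)}\tau,\qquad[u]_h^2=\int_0^1\|\partial_{h\tau}u\|_2^2\,\tau^{\kappa'-1}d\tau.$$
Here $\|\cdot\|_2$ is the norm of $L^2(\mathbb R;H)$. Integrals without limits are over $\mathbb R$.

Let $U$ be the unitary Fourier transform of $\dot u$, with values in the complexification of $H$. The transform of $\partial_\tau u$ is $\Psi(\tau\xi)U(\xi)$, where $\Psi(\xi)=(1-e^{-i\xi})/(i\xi)$. We have
$$|\Psi(\xi)|\le\frac C{1+|\xi|},\qquad|1-\Psi(\xi)|\le\frac{C|\xi|}{1+|\xi|},\qquad|\Psi|\ge\tfrac12\ \text{ on }[-1,1].$$
Plancherel's theorem therefore gives

$$c[u]_h^2\le\int(1+h|\xi|)^{-\kappa'}\|U(\xi)\|^2d\xi\le C[u]_h^2. \tag{2.7}$$

**Lemma 2.3.** *Let $u,\psi$ be curves and $0<h<1$.*

*(a) If $F$ is Lipschitz, then $[F\circ u]_h\le\operatorname{Lip}(F)[u]_h$. For all $\tau>0$, $\|\partial_{h\tau}u\|_2\le C(1+\tau^{-\kappa'/2})[u]_h$.*

*(b) For all $t$, $\|u(t)-\int_{t-1}^tu\|\le C[u]_h$.*

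*(c) For $\tau\ge h$, $\left|\int\langle\dot u-\partial_\tau u,\psi\rangle dt\right|\le C\tau[u]_h[\psi]_h$.*

*(d) For some $\tau\in[h,\sqrt h]$, $\left|\int\langle\dot u-\partial_\tau u,\partial_\tau\psi\rangle dt\right|\le C[u]_h[\psi]_h/\log(1/h)$.*

*Proof.* The first part of (a) follows from the definition. The second follows from (2.7) and
$$|\Psi(h\tau\xi)|^2\le C\max\{1,\tau^{-\kappa'}\}(1+h|\xi|)^{-\kappa'}.$$

The function $v_\tau(t)=u(t)-\tau^{-1}\int_{t-\tau}^tu$ has compact support and derivative $\dot u-\partial_\tau u$. Its Fourier transform thus has norm at most $C\tau(1+\tau|\xi|)^{-1}\|U(\xi)\|$. For (b), apply Fourier inversion and the Cauchy–Schwarz inequality to $v_1$, noting that $(1+|\xi|)^{\kappa'-2}$ is integrable. For (c), write the integral as $-\int\langle v_\tau,\dot\psi\rangle dt$ and use Plancherel's theorem and (2.7).

For (d), observe that
$$\int_h^{\sqrt h}|\Psi(\tau\xi)|\,|1-\Psi(\tau\xi)|\frac{d\tau}\tau\le\frac C{1+h|\xi|}.$$
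Hence the left side of (d), integrated against $d\tau/\tau$ over $[h,\sqrt h]$, is at most $C[u]_h[\psi]_h$. This interval has measure $\frac12\log(1/h)$. □

**Lemma 2.4.** *There is a probability density $w$ on $(0,\infty)$, with $w(\tau)\le C(1+\tau)\tau^{\kappa-1}e^{-\tau}$, such that for every curve $u$ and every $h>0$,*

$$\int_0^\infty\Big(\int\langle\dot u,\partial_{h\tau}(T\circ u)\rangle dt\Big)w(\tau)\,d\tau\ge c[u]_h^2. \tag{2.8}$$

*Proof.* On $\mathbb C\setminus(-\infty,0]$, put $\Phi(z)=z^\kappa+z^{\kappa-\iota}$. Since $\operatorname{Re}z^{-\iota}\ge0$, we have $|\Phi(z)|\ge|z|^\kappa$. Cauchy's formula on a keyhole contour gives
$$\frac1{\Phi(z)}=\int_0^\infty\frac{p(s)}{s+z}ds,\qquad p(s)=\frac{\operatorname{Im}\Phi(se^{i\pi})}{\pi|\Phi(se^{i\pi})|^2}\in[0,s^{-\kappa}].$$
Define $k(\tau)=2\int_0^\infty e^{-(1+s)\tau}p(s)\,ds$ and $w(\tau)=-\tau k'(\tau)$. Then $k''\ge0$, $w$ has the stated bound, and
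$$\tilde k(\xi):=\int_0^\infty k(\tau)e^{-i\xi\tau}d\tau=\frac2{\Phi(1+i\xi)},\qquad\int_0^\infty w=\tilde k(0)=1.$$
Write $1+i|\xi|=re^{i\varphi}$ with $0\le\varphi<\pi/2$. Since $\theta_1+\kappa\pi/2=\pi/2$,

$$\begin{aligned}\cos\theta_1\operatorname{Re}\tilde k-\sin\theta_1|\operatorname{Im}\tilde k|&=\frac{2r^\kappa\cos(\theta_1+\kappa\varphi)+2r^{\kappa-\iota}\cos(\theta_1+(\kappa-\iota)\varphi)}{|\Phi(1+i\xi)|^2}\\&\ge\tfrac12\sin(\iota\pi/2)\,r^{-\kappa'}.\end{aligned} \tag{2.9}$$

Rescaling time reduces (2.8) to $h=1$. For curves $u,\psi$, define the positive semidefinite form
$$N(u,\psi)=\frac12\int_0^\infty\tau^2k''(\tau)\int\langle\partial_\tau u,\partial_\tau\psi\rangle\,dt\,d\tau=\operatorname{Re}\int\operatorname{Re}\tilde k\,\langle\widehat{\dot u},\widehat{\dot\psi}\rangle\,d\xi.$$
The equality uses $\int_0^\infty k''(\tau)(1-\cos\xi\tau)d\tau=\xi^2\operatorname{Re}\tilde k(\xi)$, which holds for each decaying exponential and hence for $k$.

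Let $a=T\circ u$. The first expression for $N$ shows that $N(u,a)\ge m_1N(u,u)$ and $N(a,a)\le\eta_1^2N(u,u)$. We may assume $N(u,u)>0$. Then
$$a_\perp=a-\frac{N(u,a)}{N(u,u)}u\quad\text{satisfies}\quad N(a_\perp,a_\perp)\le\eta_1^2\sin^2\theta_1\,N(u,u).$$
Let $A$ be the Fourier transform of $\dot a_\perp$. Since $\int_0^\infty\partial_\tau a\,w(\tau)d\tau=k*\dot a$, Plancherel's theorem bounds the left side of (2.8) from below by
$$m_1N(u,u)-\int|\operatorname{Im}\tilde k|\,\|U\|\|A\|\,d\xi.$$
By Young's inequality and $|\operatorname{Im}\tilde k|\le\cot\theta_1\operatorname{Re}\tilde k$, the last integral is at most
$$\frac{\eta_1\sin\theta_1}2\int|\operatorname{Im}\tilde k|\,\|U\|^2d\xi+\frac{\cot\theta_1}{2\eta_1\sin\theta_1}N(a_\perp,a_\perp).$$
The second term is at most $\frac{m_1}2N(u,u)$. The left side of (2.8) is therefore at least
$$\frac{\eta_1}2\int\big(\cos\theta_1\operatorname{Re}\tilde k-\sin\theta_1|\operatorname{Im}\tilde k|\big)\|U\|^2d\xi.$$
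Now apply (2.9) and (2.7). □

## 3. Inertial projection methods

For $\rho\in(0,\infty]$, with $1/\infty=0$, let
$$P_\rho(u)\in\operatorname*{argmin}_{y\in K(u)}\Big\{\langle Tu,y\rangle+\frac1{2\rho}\|y-g(u)\|^2\Big\}.$$
For finite $\rho$, this is $\Pi_{K(u)}[g(u)-\rho Tu]$. We use $\rho=\infty$ only when the sets $K(u)$ are bounded. In that case any minimizer may be chosen, and the choice may change from one call to the next. Put
$$R_\rho(u)=g(u)-P_\rho(u),\qquad q_\rho(u)=R_\rho(u)/\rho-Tu.$$
The optimality condition for $P_\rho(u)$ is

$$S_u(q_\rho(u))=\langle q_\rho(u),P_\rho(u)\rangle. \tag{3.1}$$

For finite $\rho$, the map $R_\rho$ is $(2\eta_2+\rho\eta_1+\upsilon)$-Lipschitz. Hence $q_\rho$ is $C$-Lipschitz for all $\rho\in[\min\{\rho_0,\sigma_1\},\infty]$.

**Lemma 3.1.** *For finite $\rho$, the solutions of (2.1) are the zeros of $R_\rho$. There is exactly one solution $\mu$, and $\|R_\sigma(u)\|\ge c\|u-\mu\|$ for $\sigma\in\{\sigma_1,\sigma_2\}$.*

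*Proof.* The first assertion is the variational characterization of the projection. Let $x,a,b,r$ be the increments of $I,T,g,R_\sigma$ from $v$ to $u$, and put $q=q_\sigma(u)$, $q'=q_\sigma(v)$. By (3.1) and Lemma 2.1,
$$\langle q-q',P_\sigma(u)-P_\sigma(v)\rangle\ge(S_u-S_v)(q)-(S_u-S_v)(q')\ge-\upsilon\|x\|\|q-q'\|.$$
Here $\sigma(q-q')=r-\sigma a$ and $P_\sigma(u)-P_\sigma(v)=b-r$. Thus $\langle r-\sigma a,b+e-r\rangle\ge0$ for some $e$ with $\|e\|\le\upsilon\|x\|$. Equivalently,
$$\|2r-(\sigma a+b+e)\|\le\|\sigma a-b-e\|.$$
By (2.5), $\langle r,x\rangle\ge c\|x\|^2$. So $R_\sigma$ is strongly monotone and Lipschitz, which gives the remaining assertions. □

**Algorithm 3.1.** Choose $\mu_0,\mu_1\in H$, $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\Theta_n\in[-1,1]$. For $n\ge1$, set
$$\begin{aligned}\omega_n&=\mu_n-\Theta_n(\mu_n-\mu_{n-1}),\\x_n&=(1-\gamma_n)\mu_n+\gamma_n\{\omega_n-R_\rho(\omega_n)\},\\y_n&=(1-\beta_n)\mu_n+\beta_n\{x_n-R_\rho(x_n)\},\\\mu_{n+1}&=(1-\alpha_n)\mu_n+\alpha_n\{y_n-R_\rho(y_n)\}.\end{aligned}$$

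For finite $\rho$ and $\Theta_n\ge0$, this is Algorithm 3.9 of [1]. Taking $\beta_n=0$ leaves one projection per iteration.

**Algorithm 3.2.** Choose $\mu_1\in H$ and set $\mu_{n+1}=\mu_n+\alpha_n\{P_\rho(\mu_n)-g(\mu_n)\}$.

For $\rho=\infty$, Algorithm 3.2 only minimizes a linear function over $K(\mu_n)$. It neither projects nor inverts $g$.

We now construct a Lyapunov function. Fix $\rho\in[\rho_0,\infty]$ and write $R=R_\rho$. Take $\sigma=\sigma_1$ if $\rho\ge(\sigma_1+\sigma_2)/2$, and $\sigma=\sigma_2$ otherwise. Then $\chi=1-\sigma/\rho$ satisfies $c\le|\chi|\le C$. Define
$$f_r(u)=\max_{y\in K(u)}\Big\{\langle Tu,g(u)-y\rangle-\frac{\|g(u)-y\|^2}{2r}\Big\},\qquad V=\frac{f_\rho-f_\sigma}\chi,\qquad Y=\frac{q_\sigma-q_\rho}\chi.$$
The auxiliary step size $\sigma$ occurs only in the analysis.

**Lemma 3.2.** *The map $Y$ is $C$-Lipschitz, $Y(\mu)=0$ and $V(\mu)=0$. For all $z,v\in H$,*

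$$\sigma\|Y(z)\|^2\le\langle R(z),Y(z)\rangle,\qquad c\|z-\mu\|^2\le\langle R(z),R_\sigma(z)\rangle, \tag{3.2}$$

$$c\|z-\mu\|^2\le V(z)\le C\|R(z)\|^2, \tag{3.3}$$

$$\begin{aligned}V(z)-V(v)\le{}&\langle R(z)-\sigma Y(z),Tz-Tv\rangle+\langle Y(z),g(z)-g(v)\rangle\\&+\upsilon\|Y(z)\|\|z-v\|+C\|z-v\|^2,\end{aligned} \tag{3.4}$$

$$V(z)\le\langle R(z),Tz-T\mu\rangle+C\|z-\mu\|^2. \tag{3.5}$$

*Proof.* The first assertions hold because $q_\rho,q_\sigma$ are $C$-Lipschitz, $q_r(\mu)=-T\mu$ and $f_r(\mu)=0$.

At any point, (3.1) gives $\langle q_\sigma-q_\rho,R-R_\sigma\rangle\ge0$. Since $R-R_\sigma=\chi(R-\sigma Y)$, this is the first inequality in (3.2). Expanding it with $q_\sigma-q_\rho=R_\sigma/\sigma-R/\rho$ gives
$$(1+\sigma/\rho)\langle R,R_\sigma\rangle\ge\|R_\sigma\|^2.$$
With Lemma 3.1, this proves the second inequality in (3.2), and also $\|R_\sigma\|\le C\|R\|$.

Insert the maximizer for $f_\rho$ into $f_\sigma$, and conversely. This shows that $2\sigma V$ lies between $\|R_\sigma\|^2$ and $\|R\|^2$, which proves (3.3).

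Let $G_u(q)=S_u(q)-\langle q,g(u)\rangle$ and $r\in\{\rho,\sigma\}$. By (3.1),
$$f_r(v)=G_v(q_r(v))+\frac{\|R_r(v)\|^2}{2r}.$$
Also $G_z(q_r(v))\ge-\langle q_r(v),R_r(z)\rangle$. Completing a square, we get
$$f_r(v)+(G_z-G_v)(q_r(v))\ge\langle Tv,R_r(z)\rangle-\frac{\|R_r(z)\|^2}{2r},$$
that is,

$$f_r(z)-f_r(v)\le\langle R_r(z),Tz-Tv\rangle+(G_z-G_v)(q_r(v)). \tag{3.6}$$

Now let $r=\max\{\rho,\sigma\}$ and $s=\min\{\rho,\sigma\}$, so that
$$|\chi|V=f_r-f_s,\qquad|\chi|Y=q_s-q_r,\qquad|\chi|(R-\sigma Y)=R_r-R_s.$$
Add (3.6) for $r$ to (3.6) for $s$ with $z,v$ interchanged. By Lemma 2.1,
$$\begin{aligned}|\chi|(V(z)-V(v))\le{}&\langle R_r(z)-R_s(v),Tz-Tv\rangle+\langle q_s(z)-q_r(v),g(z)-g(v)\rangle\\&+\upsilon\|q_s(z)-q_r(v)\|\|z-v\|.\end{aligned}$$
Both $R_s$ and $q_r$ are $C$-Lipschitz. Replacing $R_s(v),q_r(v)$ by $R_s(z),q_r(z)$ therefore costs at most $C\|z-v\|^2$. This proves (3.4), and $v=\mu$ gives (3.5). □

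The constant in (3.4) stays bounded as $\rho\to\infty$, although the Lipschitz constant of $R$ need not. This permits a stability estimate that is uniform in $\rho$.

Suppose that $\operatorname{diam}K(\mu)\le1$. By (2.3), each $y\in K(z)$ satisfies $\|y-g(\mu)\|\le1+\upsilon\|z-\mu\|$. With $m=m_2-\upsilon>0$, it follows that

$$\|R(z)\|\le1+C\|z-\mu\|,\qquad\langle R(z),z-\mu\rangle\ge m\|z-\mu\|^2-\|z-\mu\|. \tag{3.7}$$

Put $M=\max\{1,2/m\}$.

**Lemma 3.3.** *Let $\operatorname{diam}K(\mu)\le1$, $\ell>0$ and $0\le\varepsilon\le1$. Let $u:[0,\ell]\to H$ be Lipschitz with $\|u(t)-\mu\|\le M$. Suppose that for almost every $t$ there are $z\in H$ and a value $R(z)$ with*
$$\|z-u(t)\|+\|\dot u(t)+R(z)\|\le\varepsilon.$$
*Then*

$$\max_{[0,\ell]}\|u-\mu\|^2+\int_0^\ell V(u)\,dt\le C_0\big(V(u(0))+\ell\varepsilon^\kappa\big), \tag{3.8}$$

*where $C_0$ depends only on $m_i,\eta_i,\upsilon,\rho_0$.*

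*Proof.* Extend $u$ by constants to a curve. Write $a=T\circ u$, $b=g\circ u$ and $Y=Y\circ u$. Let $(\cdot,\cdot)$ and $|\cdot|$ denote the inner product and norm of $L^2(0,\ell;H)$. Put $V_0=V(u(0))$ and $I=|u-\mu|^2$, so that $|Y|\le C\sqrt I$.

*Step 1: an inequality for each time lag.* By (3.7) and (3.4), $\|\dot u\|\le C$, and $V$ is $C$-Lipschitz on the ball of radius $M+1$ about $\mu$. Apply (3.4) with $v=u(t-\tau)$. Replace $z$ by $u(t)$ and $R(z)$ by $-\dot u(t)$, at a cost of $C\varepsilon$, and divide by $\tau$. For almost every $t\in[0,\ell]$ we obtain
$$\partial_\tau(V\circ u)\le-\langle\dot u+\sigma Y,\partial_\tau a\rangle+\langle Y,\partial_\tau b\rangle+\upsilon\|Y\|\|\partial_\tau u\|+C\tau\|\partial_\tau u\|^2+C\varepsilon/\tau.$$
All terms except the last are bounded by $C$, so the last may be replaced by $C\min\{1,\varepsilon/\tau\}$. Since $V\ge0$, we have $\int_0^\ell\partial_\tau(V\circ u)\,dt\ge-V_0$. Hence

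$$\begin{aligned}(\dot u,\partial_\tau a)\le{}&V_0+(Y,\partial_\tau b-\sigma\partial_\tau a)+\upsilon|Y||\partial_\tau u|\\&+C\tau|\partial_\tau u|^2+C\ell\min\{1,\varepsilon/\tau\}.\end{aligned} \tag{3.9}$$

*Step 2: a bound on the oscillation.* Let $0<h<1/3$. Use (3.9) with $h\tau$ in place of $\tau$ and integrate against $w(\tau)d\tau$. Because $\kappa'<\min\{1,2\kappa\}$, the functions $\tau^{-\kappa'/2}w$ and $\tau(1+\tau^{-\kappa'})w$ are integrable. Also
$$\int_0^\infty\min\{1,\varepsilon/(h\tau)\}\,w(\tau)d\tau\le C(\varepsilon/h)^\kappa.$$
Lemmas 2.4 and 2.3(a) thus give
$$c[u]_h^2\le V_0+C\sqrt I\,[u]_h+Ch[u]_h^2+C\ell(\varepsilon/h)^\kappa.$$
Put $\Lambda_0=V_0+\ell(\varepsilon/h)^\kappa$ and $\Lambda=\Lambda_0+I$. For all $h$ below a constant, we conclude that $[u]_h^2\le C\Lambda$. For $t\in[0,\ell]$,
$$\Big\|\int_{t-1}^t(u-\mu)\Big\|^2\le\|u(0)-\mu\|^2+I\le C\Lambda.$$
With Lemma 2.3(b), this yields

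$$[u]_h^2+\max_{[0,\ell]}\|u-\mu\|^2\le C\Lambda. \tag{3.10}$$

The constants here and in Step 3 are independent of $h$ until $h$ is fixed.

*Step 3: descent at a suitable lag.* Choose $\tau\in[h,\sqrt h]$ by Lemma 2.3(d) with $\psi=a$. Put
$$x=\partial_\tau u,\quad A=\partial_\tau a,\quad B=\partial_\tau b,\quad\Xi=\Lambda_0+\frac\Lambda{\log(1/h)}.$$
The triple $(x,A,B)$ is admissible in $L^2(0,\ell;H)$, and $\|x\|_2^2\le C\Lambda$. Since $\langle x,A\rangle\ge0$ on all of $\mathbb R$, the choice of $\tau$ gives $(x,A)\le(\dot u,A)+C\Xi$. By (3.9),

$$0\le-(x+\sigma Y,A)+(Y,B)+\upsilon|Y||x|+C\Xi. \tag{3.11}$$

Let $\psi$ be any of $Y$, $R_\sigma\circ u$ and $a-T\mu$. Outside $[0,\ell]$, the function $\dot u-x$ is supported in $[\ell,\ell+\tau]$. Lemma 2.3(c) and (3.10) give
$$|(\dot u-x,\psi)|\le C\tau\Lambda+\sqrt\tau\,\|x\|_2\|\psi(\ell)\|\le Ch^{1/4}\Lambda\le C\Xi.$$
In (3.2) and (3.5), replace $z,R(z)$ by $u(t),-\dot u(t)$ at a cost of $C\varepsilon$, and integrate. The last estimate and $\ell\varepsilon\le\Lambda_0$ then give

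$$\sigma|Y|^2+(x,Y)\le C\Xi,\qquad I\le C|x|\sqrt I+C\Xi, \tag{3.12}$$

$$\int_0^\ell V(u)\,dt\le C|x|\sqrt I+CI+C\Xi. \tag{3.13}$$

Apply (2.6) in $L^2(0,\ell;H)$. With (3.11) and the first part of (3.12), it gives $|x|^2\le C\Xi$. The second part of (3.12) then gives
$$I\le C\Xi=C\Lambda_0+\frac{C(\Lambda_0+I)}{\log(1/h)}.$$
Fix $h$ so small that the coefficient of $I$ on the right is at most $1/2$. Then $\Lambda\le C\Lambda_0\le C(V_0+\ell\varepsilon^\kappa)$, and (3.8) follows from (3.10) and (3.13). □

## 4. Convergence analysis

Write $t_n=\alpha_1+\dots+\alpha_{n-1}$ and $D_0=\max\{\|\mu_0-\mu\|,\|\mu_1-\mu\|\}$. When $K(\mu)$ is bounded, all the sets $K(u)$ are bounded by (2.3). In that case, let $D>0$ be an upper bound for $D_0$ and $\operatorname{diam}K(\mu)$.

**Theorem 4.1.** *Suppose that:*

*i. every $K(u)$ is nonempty, closed and convex;*

*ii. $T$ and $g$ are strongly monotone and Lipschitz, with constants as in (2.2);*

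*iii. Assumption 2.1 holds with $\upsilon<\eta_2\cos(\theta_1+\theta_2)$;*

*iv. $\rho\in[\rho_0,\infty]$, where $\rho_0>0$ is arbitrary.*

*Then (2.1) has a unique solution $\mu$. There are $\varepsilon_0\in(0,1]$ and $\lambda,C>0$, depending only on $m_i,\eta_i,\upsilon,\rho_0$, for which Algorithm 3.1 has the following properties.*

*(a) If $K(\mu)$ is bounded and $\varepsilon_n:=\alpha_n+\beta_n\le\varepsilon_0$ for all $n\ge1$, then for $n\ge2$,*

$$\|\mu_n-\mu\|\le CD\,\Gamma_n,\qquad\Gamma_n=e^{-\lambda t_n}+\max_{1\le j<n}e^{-\lambda(t_n-t_j)}\varepsilon_j^{\kappa/2}. \tag{4.1}$$

*Consequently, for bounded $K(\mu)$, the iterates converge strongly to $\mu$ whenever $\alpha_n,\beta_n\to0$ and $\sum\alpha_n=\infty$.*

*(b) Let $\rho<\infty$ and $L=1+\rho$; the sets may be unbounded. If $L\alpha_n\le\varepsilon_0$ and $L\beta_n(1+L\gamma_n)\le\varepsilon_0$ for all $n$, then*

$$\|\mu_n-\mu\|\le C\sqrt L\,D_0\,e^{-\lambda t_n}. \tag{4.2}$$

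*Proof.* Existence and uniqueness are in Lemma 3.1. Put $d_n=y_n-\mu_n-R(y_n)$, so that $\mu_{n+1}=\mu_n+\alpha_nd_n$.

(a) Replacing $T,g,K$ by $T(D\,\cdot)/D$, $g(D\,\cdot)/D$, $K(D\,\cdot)/D$ preserves the hypotheses and divides the iterates by $D$. We may therefore take $D=1$.

We first show that $e_n=\|\mu_n-\mu\|\le M$ for all $n$. This holds for $n=0,1$. If $e_{n-1},e_n\le M$, then (3.7) shows successively that $\omega_n,x_n,y_n$ lie within distance $C$ of $\mu$, and that

$$\|y_n-\mu_n\|\le C\beta_n,\qquad\|d_n\|\le C. \tag{4.3}$$

Using (3.7) at $y_n$ and $2e_n\le me_n^2+1/m$, we get
$$e_{n+1}^2\le e_n^2-2\alpha_n(me_n^2-e_n)+C\alpha_n\varepsilon_n\le(1-m\alpha_n)e_n^2+\alpha_n(1/m+C\varepsilon_0).$$
If $m\varepsilon_0\le1$ and $C\varepsilon_0\le1/m$, the right side is at most $M^2$. This completes the induction.

Define $u(t)=\mu_j+(t-t_j)d_j$ on $[t_j,t_{j+1}]$. By (4.3), the hypothesis of Lemma 3.3 holds on this interval with $z=y_j$ and error $C\varepsilon_j$. We take $\varepsilon_0$ small enough that this error is at most $1$.

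Let $\ell=4C_0$ and choose $\lambda>0$ with $e^{2\lambda\ell}\le3/2$. Fix $n\ge2$ and $s\in[0,t_n]$. If $j<n$ and $[t_j,t_{j+1}]$ meets $[s,t_n]$, then $t_j\ge s-1$, and so

$$\varepsilon_j^\kappa\le C\Gamma_n^2e^{2\lambda(t_n-s)}. \tag{4.4}$$

Start from $s_0=0$. As long as $s_i+\ell\le t_n$, apply Lemma 3.3 on $[s_i,s_i+\ell]$. Averaging over the second half of this interval gives $s_{i+1}\in[s_i+\ell/2,s_i+\ell]$ with
$$V(u(s_{i+1}))\le\tfrac12V(u(s_i))+C\Gamma_n^2e^{2\lambda(t_n-s_i)}.$$
The numbers $v_i=e^{-2\lambda(t_n-s_i)}V(u(s_i))$ therefore satisfy $v_{i+1}\le\frac34v_i+C\Gamma_n^2$. By (3.3) and (3.7), $v_0\le C\Gamma_n^2$. Hence $v_i\le C\Gamma_n^2$ for all $i$. The last point $s$ of the construction satisfies

$$t_n-\ell<s\le t_n,\qquad V(u(s))\le C\Gamma_n^2. \tag{4.5}$$

If $s=t_n$, then (3.3) gives (4.1). Otherwise (4.1) follows from Lemma 3.3 on $[s,t_n]$, together with (4.4) and (4.5).

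For the last assertion, restart at an index beyond which $\varepsilon_n\le\varepsilon_0$. Then $\Gamma_n\to0$, since $\varepsilon_n\to0$ and $t_n\to\infty$.

(b) Now $R$ is $CL$-Lipschitz. Put
$$r_n=\|R(\mu_n)\|,\qquad\delta_n=\|\mu_n-\mu_{n-1}\|,\qquad p_n=r_n+L\delta_n.$$
For every $z$, we have $\|z-R(z)-\mu_n\|\le r_n+CL\|z-\mu_n\|$. Applying this to $\omega_n$ and then to $x_n$ gives
$$\|x_n-\mu_n\|\le C\gamma_np_n,\qquad\|y_n-\mu_n\|\le C\beta_n(1+L\gamma_n)p_n\le C\varepsilon_0p_n/L.$$
Since also $L\alpha_n\le\varepsilon_0$, it follows that
$$\|d_n\|\le Cp_n,\qquad\|d_n+R(\mu_n)\|+\|d_n+R(\mu_{n+1})\|\le C\varepsilon_0p_n.$$
By (3.2), the vector $Y=Y(\mu_{n+1})$ satisfies $\|Y\|\le Cp_n$ and $\sigma\|Y\|^2+\langle d_n,Y\rangle\le C\varepsilon_0p_n^2$.

If $\alpha_n>0$, use (3.4) with $z=\mu_{n+1}$ and $v=\mu_n$. Then apply (2.6) to the increments of $I,T,g$ divided by $\alpha_n$. This gives
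$$V(\mu_{n+1})-V(\mu_n)\le-c\alpha_n\|d_n\|^2+C\varepsilon_0\alpha_np_n^2\le-c\alpha_nr_n^2+C\varepsilon_0\alpha_np_n^2,$$
which is trivial if $\alpha_n=0$. Moreover,
$$L\delta_{n+1}^2\le C\varepsilon_0\alpha_np_n^2,\qquad\alpha_np_n^2\le2\alpha_nr_n^2+2\varepsilon_0L\delta_n^2.$$
Put $E_n=V(\mu_n)+L\delta_n^2$. For sufficiently small $\varepsilon_0$ and $\lambda$, these inequalities and (3.3) yield

$$E_{n+1}\le V(\mu_n)-c\alpha_nr_n^2+\tfrac12L\delta_n^2\le(1-2\lambda\alpha_n)E_n. \tag{4.6}$$

By (3.5), $E_1\le CLD_0^2$. Now (3.3) gives (4.2). □

**(I.)** Combining the two parts gives a single rate for all step sizes.

**Theorem 4.2.** *Assume i–iv of Theorem 4.1 and let $K(\mu)$ be bounded. Put $n_0=\lceil2/(\lambda\varepsilon_0)\rceil$ and choose*
$$\alpha_n=\frac{\varepsilon_0}2\max\Big\{\frac{n_0}{n+n_0},\frac1{1+\rho}\Big\},\qquad\beta_n,\gamma_n\in[0,\alpha_n].$$
*Then Algorithm 3.1, and in particular Algorithm 3.2, satisfies*

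$$\|\mu_n-\mu\|\le CD\,n^{-\kappa/2}e^{-cn/\rho}\quad(n\ge1),\qquad\frac\kappa2=\frac1\pi\arcsin\frac{m_1}{\eta_1}. \tag{4.7}$$

*Proof.* Take $D=1$. For $j\le n$,
$$e^{-\lambda(t_n-t_j)}\le\frac{j+n_0}{n+n_0},\qquad\alpha_j\le\frac{n+n_0}{j+n_0}\,\alpha_n.$$
Hence $\Gamma_n\le C\alpha_n^{\kappa/2}$. This proves (4.7) for $\rho=\infty$.

For finite $\rho$, put $L=1+\rho$, which is comparable to $\rho$, and
$$N=\lceil n_0L\rceil+\lceil2(\ell+1)L/\varepsilon_0\rceil\le CL.$$
For $n\le N$ we have $\alpha_n\le C/n$ and $n/\rho\le C$, so (4.1) gives (4.7).

For $j\ge n_0L$ we have $\alpha_j=\varepsilon_0/(2L)$, and the parameter conditions of Theorem 4.1(b) hold. Apply (4.5) at the index $N$. The point $s$ lies in $[t_j,t_{j+1}]$ for some $j$ with $n_0L\le j\le N$. Since $V$ is $C$-Lipschitz on the ball containing the iterates, (4.3) gives
$$E_j\le C\Gamma_N^2+C/L\le CL^{-\kappa}.$$
Iterating (4.6) from this index, we obtain for $n>N$
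$$\|\mu_n-\mu\|\le CL^{-\kappa/2}e^{-cn/L}\le Cn^{-\kappa/2}e^{-cn/(2L)}.\qquad\square$$

**(II.)** In the range treated in [1], the relaxation parameters need not be small, and the summability hypothesis can still be dropped.

**Theorem 4.3.** *Assume i and ii of Theorem 4.1, Assumption 2.1 and (1.1). Then (2.4) holds. There is $\lambda'>0$, depending only on $\vartheta$, such that Algorithm 3.1 satisfies $\|\mu_n-\mu\|\le D_0e^{-\lambda't_n}$ for all $\alpha_n,\beta_n,\gamma_n,\Theta_n\in[0,1]$.*

*Proof.* If $x,a,b$ are increments of $I,T,g$, the corresponding increment of $I-R_\rho$ has norm at most
$$2\|x-b\|+\|x-\rho a\|+\upsilon\|x\|\le\vartheta\|x\|,$$
as in [1]. Thus every problem with these constants has a unique solution, and Theorem 4.4(a) below forces (2.4).

Since $\omega_n$ is a convex combination of $\mu_n$ and $\mu_{n-1}$, the errors $e_n=\|\mu_n-\mu\|$ satisfy
$$e_{n+1}\le(1-\alpha_n)e_n+\alpha_n\vartheta\max\{e_n,e_{n-1}\}.$$
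Choose $\lambda'>0$ with $\vartheta e^{\lambda'}\le1-\lambda'$. The estimate follows by induction, with $t_0=t_1=0$. □

**(III.)** We finally show that (2.4) and (4.7) are sharp.

**Theorem 4.4.** *Let the constants satisfy (2.2).*

*(a) For every $\upsilon\ge\max\{0,\upsilon^*\}$, there is a problem in $\mathbb R^2$ with bounded sets that satisfies i and ii of Theorem 4.1 and Assumption 2.1, and has infinitely many solutions.*

*(b) There are $\rho_1,c,C>0$, depending only on $m_1,\eta_1$, with the following property. Let $\rho\in[\rho_1,\infty]$, $n\ge1$ and $1\ge\alpha_1\ge\dots\ge\alpha_n>0$. Then there are a fixed polytope $K$ with more than one point in a Euclidean space of dimension at most $n+1$, a linear $m_1$-strongly monotone and $\eta_1$-Lipschitz operator $T$, and $\mu_1\in K$, such that Algorithm 3.2 with $g=I$ satisfies*
$$\|\mu_{n+1}-\mu\|\ge c\,\operatorname{diam}(K)\,n^{-\kappa/2}e^{-Cn/\rho}.$$

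*Proof.* (a) Identify $\mathbb R^2$ with $\mathbb C$. Choose $\varphi_i\in[0,\theta_i]$ with $\varphi:=\varphi_1+\varphi_2=\min\{\theta_1+\theta_2,\pi/2\}$. Set
$$Tu=\eta_1e^{-i\varphi_1}u,\qquad g(u)=\eta_2e^{i\varphi_2}u,\qquad K(u)=\eta_2e^{-i\varphi_1}\{\cos\varphi\operatorname{Re}u+is:\ -1\le s\le1\}.$$
The segment $K(u)$ moves orthogonally to itself, so (2.3) holds with the constant $\eta_2\cos\varphi\le\upsilon$. For real $u\in[-1,1]$, the point $g(u)$ lies in $K(u)$ and $Tu$ is orthogonal to this segment. Every such $u$ is a solution.

(b) Rescaling $T$ and $\rho$, we may take $\eta_1=1$. Put
$$A=1/\sin\theta_1>1,\qquad\Delta=4(1+A)/\cos\theta_1,\qquad\rho_1=2\Delta,\qquad\alpha_0=1.$$
Let $N\in\{0,\dots,n\}$ be the largest index with $\alpha_N\ge\Delta/\rho$.

*The operator.* Write $(1-z)^{\kappa-1}=\sum_{j\ge0}c_jz^j$. Then $c_0=1$ and $c_j=(1-\kappa/j)c_{j-1}$. So the $c_j$ decrease, and $c_j\ge c(j+1)^{-\kappa}$.

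Define matrices indexed by $0,\dots,N$ as follows. Let $U_{jk}=c_{k-j}$ for $k\ge j$ and $B_{k+1,k}=\alpha_N/\alpha_k$, with all other entries zero. Put $W=U+AI-B$. For $\zeta\in\mathbb C^{N+1}$,
$$\zeta^*U\zeta=\lim_{r\uparrow1}\frac1{2\pi}\int_0^{2\pi}(1-re^{it})^{\kappa-1}\Big|\sum_k\zeta_ke^{-ikt}\Big|^2dt.$$
This number lies in the closed sector $|\arg z|\le(1-\kappa)\pi/2=\theta_1$. Since $\|B\|\le1$ and $A\sin\theta_1=1$, so does $\zeta^*(AI-B)\zeta$.

The symmetric part $P$ of $W$ is positive definite because $A>1$. If $Q$ is the skew part of $W$, the sector bound shows that the skew matrix $J=P^{-1/2}QP^{-1/2}$ has norm at most $\tan\theta_1$. Hence $T=\cos\theta_1(I+J)$ is $m_1$-strongly monotone and $1$-Lipschitz.

Let $s_0,\dots,s_N$ be the columns of $(P/\cos\theta_1)^{1/2}$. Then
$$\langle Ts_k,s_j\rangle=W_{jk},\qquad\|s_j\|^2=\Delta/4.$$
Take $K=\operatorname{conv}\{0,s_0,\dots,s_N\}$ and $\mu_1=s_0$. The solution is $\mu=0$, and $\operatorname{diam}(K)^2\le\Delta$.

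*The iterates.* We claim that $P_\rho(\mu_i)=s_i$ for $1\le i\le N$. If this holds at all earlier indices, then
$$\mu_i=\sum_{k<i}\lambda_ks_k,\qquad\lambda_k=\alpha_k\prod_{k<l<i}(1-\alpha_l).$$
Consequently $\langle T\mu_i,s_i\rangle=-\alpha_N$, $\langle T\mu_i,s_0\rangle\ge0$, and $\langle T\mu_i,s_j\rangle=0$ for $j>i$. For $1\le j<i$,
$$\langle T\mu_i,s_j\rangle\ge A\lambda_j-\frac{\alpha_N}{\alpha_{j-1}}\lambda_{j-1}=\big(A\alpha_j-\alpha_N(1-\alpha_j)\big)\prod_{j<l<i}(1-\alpha_l)\ge0.$$
Every vertex $y\ne s_i$ thus satisfies $\langle T\mu_i,y-s_i\rangle\ge\alpha_N>0$. For $\rho=\infty$, this makes $s_i$ the unique minimizer. For finite $\rho$, it gives
$$\langle\rho T\mu_i+s_i-\mu_i,y-s_i\rangle\ge\rho\alpha_N-\Delta\ge0,$$
so $s_i$ is the projection. This proves the claim.

Hence $\mu_{N+1}\in\operatorname{conv}\{s_0,\dots,s_N\}$. For $N<j\le n$ we have $\alpha_j<\Delta/\rho\le1/2$ and $P_\rho(\mu_j)\in K$. Therefore $\mu_{n+1}=\sum_{k\le N}\lambda_ks_k$, with new weights $\lambda_k\ge0$ such that
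$$\sum_k\lambda_k\ge\prod_{N<j\le n}(1-\alpha_j)\ge e^{-2\Delta n/\rho}.$$
It follows that
$$\cos\theta_1\|\mu_{n+1}\|^2=\lambda^\top W\lambda\ge\lambda^\top U\lambda\ge\frac{c_N}2\Big(\sum_k\lambda_k\Big)^2\ge c\,n^{-\kappa}e^{-4\Delta n/\rho}.\qquad\square$$

**Remark 4.1.** Outside the range (1.1), some restriction on the relaxation is unavoidable. For $K=H=\mathbb R$, $g=I$, $T=\eta_1I$ and $\alpha_n=\alpha$, Algorithm 3.2 multiplies the error by $1-\alpha\rho\eta_1$. So for constant relaxation the order $1/\rho$ in Theorem 4.1(b) cannot be enlarged, and the boundedness hypothesis in Theorem 4.1(a) cannot be omitted.

**Remark 4.2.** We have not optimized the constants, and our estimates for them deteriorate as $\upsilon\uparrow\upsilon^*$. The exponent $\kappa/2$ is unaffected. The parameters in Theorem 4.2 depend on these constants, but convergence on bounded sets requires no knowledge of them: $\alpha_n=\beta_n=1/(n+1)$ works for every $\rho\in(0,\infty]$.

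## 5. Conclusions

For strongly monotone Lipschitz operators, the contraction condition of [1] can be replaced by the sharp uniqueness condition $\upsilon<\eta_2\cos(\theta_1+\theta_2)$, provided the relaxation parameters are suitably small. On bounded constraint sets, the resulting error estimate is uniform for $\rho\in[\rho_0,\infty]$, so projections may be replaced by linear minimizations. Suitable parameters give the rate $n^{-\kappa/2}e^{-cn/\rho}$. For large $\rho$, a lower bound of the same form holds for the one-projection method with prescribed nonincreasing relaxation, already for linear variational inequalities. We have not determined whether nonmonotone relaxation or the intermediate steps of Algorithm 3.1 can improve the dependence on a finite $\rho$.
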